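# Second-Order Limits of Minimax Sequential Tests for Finite Markov Processes and the Cost of Ignoring the Order of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential tests for multiple hypotheses are studied when the conditional distribution of each observation may be chosen from an uncertainty set in response to past data. The alphabet and the state space are finite, the uncertainty sets are compact convex sets of strictly positive distributions, and the run length is measured under one of the hypotheses. For error probabilities that decay exponentially in a parameter $L$, the minimax expected run length is determined up to $o(\sqrt L)$. The second-order coefficient is the value of a Gaussian control problem. The same is done for tests whose stopping rules depend only on transition counts, and it is characterized when each coefficient vanishes. In an example with three hypotheses under Huber contamination, an explicit test exceeds the first-order term by $O(1)$, whereas every count-based test exceeds it by at least a multiple of $\sqrt L$. Whenever such a separation occurs, the best test based on the counts in $r$ prespecified blocks has excess $L^{2^{-r}+o(1)}$.

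## 1 Introduction

A sequential test saves samples only as long as its model is adequate. Robust sequential testing, which goes back to Huber [12], therefore replaces each hypothesis by a set of distributions. Fauß, Zoubir and Poor [7] gave conditions for strict minimax optimality that cover multiple hypotheses and Markov processes. Their least favorable distributions are recomputed after each observation from the solution of a nonlinear integral equation. In general, their test statistic thus depends on the order of the observations, even if the nominal model is i.i.d.

Two questions arise. How small is the minimax run length, and can a simpler test come close to it? Huber's censored test, other likelihood ratio tests built from fixed least favorable distributions, generalized likelihood ratio tests and mixture tests all stop on the basis of counts alone. It is shown here that no test of this kind can in general replace the construction of [7] at bounded cost.

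For the finite convex model of Section 2, with error probabilities exponentially small in $L$, the contributions are as follows:

- The minimax run length is determined up to $o(\sqrt L)$. So are its counterparts for count-based tests and for distributions that do not react to the data (Theorem 1).
- The minimax run length exceeds its first-order term either by $O(1)$ or by order $\sqrt L$. In the first case, an explicit test attains it up to $O(1)$. A geometric criterion decides when count-based tests nevertheless lose order $\sqrt L$ (Theorem 2).
- When they do, knowing the counts in $r$ prespecified blocks reduces the loss to $L^{2^{-r}+o(1)}$ and no further (Theorem 3).
- This separation already occurs for a three-sided die, three hypotheses and 10% contamination. The loss in this example is computed in closed form.

The closest earlier work is of two kinds. The first allows distributional uncertainty, but concerns two hypotheses and leading-order performance. It includes the asymptotic analysis of Huber's test [18] and error exponents against adaptive adversaries, for fixed sample sizes [1] and for sequential tests [15].

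The second gives higher-order terms when the distribution is fixed in advance. Lorden [14] constructed nearly optimal tests for finitely many simple hypotheses. Dragalin, Tartakovsky and Veeravalli [4] obtained a square-root term, an expected maximum of Gaussian variables, when several alternatives are equally close. See also [8, 13], and [11] for the Kiefer–Weiss problem, whose nonparametric version is studied in [5]. For singleton uncertainty sets, the coefficient in Theorem 1 reduces to the one in [4]. A survey of minimax detection is given in [6].

Neither a second-order expansion for multiple hypotheses under data-dependent uncertainty nor a separation for count-based tests appears to be known. The proofs use several established tools: the method of types [10], reverse information projections [9], exponential weights [2], and the compactness and discretization scheme for volatility control in [3]. The repeated square roots in Theorem 3 resemble those in batched bandit problems [17]. No theorem of [7] is used.

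The problem is formulated in Section 2. Least favorable kernels are introduced in Section 3, and optimal tests are reduced to first passage times in Section 4. The main results are stated in Section 5, discussed in Section 6 and illustrated in Section 7. Proofs are given in the appendices.

## 2 Notation and Problem Formulation

### 2.1 Notation

The inner product is $\langle\cdot,\cdot\rangle$, the sum of the entries of a nonnegative vector $a$ is $|a|$, and KL is the Kullback–Leibler divergence. Constants $C$ depend only on the model and on the number $r$ of blocks, and may change from line to line. Terms $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and may also depend on auxiliary parameters that are held fixed. Throughout, $L$ is large, and time indices are rounded to integers.

### 2.2 Underlying process and uncertainty model

The observations $X_1,X_2,\dots$ take values in a finite set $\Omega_X$. As in [7], a state is updated by $\Theta_t=\xi(\Theta_{t-1},X_t)$ from a known initial value. The state space $\Omega_\Theta$ is finite, and every state can be reached from every other. The $t$th *transition* is
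$$Z_t=(\Theta_{t-1},X_t)\in\mathcal Z=\Omega_\Theta\times\Omega_X,$$
and $N_t\in\mathbb N^{\mathcal Z}$ is the vector of counts of $Z_1,\dots,Z_t$. With a single state, $N_t$ is the histogram of the data.

There are hypotheses $\mathcal H_0,\dots,\mathcal H_m$, with $m\ge1$. For every $k$ and $\theta$, let $\mathcal P^{(k)}_\theta$ be a nonempty compact convex set of strictly positive distributions on $\Omega_X$. For any two hypotheses, these sets are assumed to be disjoint in at least one state.

Under $\mathcal H_k$, the conditional distribution $P_t$ of $X_t$ given the past lies in $\mathcal P^{(k)}_{\Theta_{t-1}}$ and may otherwise depend on the past arbitrarily. The set of these process laws is $\mathcal P_k$. By convexity, an adversary who chooses $P_t$ with the help of private randomization also generates a law in $\mathcal P_k$. A law has a *fixed kernel* if $P_t$ is a fixed function of $\Theta_{t-1}$.

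### 2.3 Tests and performance metrics

A test stops at time $t$ with probability $\psi_t(X_1,\dots,X_t)$, given that it has not stopped before, and then makes a possibly randomized decision. Its run length is $\tau$.

Fix $\ell_0,\dots,\ell_m>0$. A test is *feasible* if, for every $k$ and every law in $\mathcal P_k$, it decides for $\mathcal H_k$ with probability at least $1-\alpha_k$, where
$$\alpha_k=e^{-\ell_kL}.$$
The minimax run length under $\mathcal H_0$ is
$$\gamma_*(L)=\inf_{\text{feasible tests}}\ \sup_{\mathbb P\in\mathcal P_0}E_{\mathbb P}[\tau].$$
The same quantity with all $\mathcal P_k$ restricted to fixed kernels is denoted by $\gamma_{\rm fix}(L)$.

**Definition 1.** A test is an *$r$-block test* if there are deterministic times $0=t_0\le t_1\le\dots\le t_{r-1}<t_r=\infty$ such that each $\psi_t$ depends only on the block counts
$$N^{(i)}_t=N_{t\wedge t_i}-N_{t\wedge t_{i-1}},\qquad i=1,\dots,r.$$
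A 1-block test is called *count-based*.

The times $t_i$ may depend on $L$, and the decision rule is unrestricted. The minimax run length among $r$-block tests is $\gamma_r(L)$. Clearly, $\gamma_{\rm fix}\le\gamma_*\le\gamma_r\le\gamma_1$.

## 3 Least Favorable Kernels

For a distribution $P$ on $\Omega_X$, let $Q_k(\theta,P)$ minimize $\mathrm{KL}(P\|Q)$ over $Q\in\mathcal P^{(k)}_\theta$. Define the *score* and the normalized divergence
$$s_k(\theta,P)=\frac1{\ell_k}\ln\frac{P}{Q_k(\theta,P)},\qquad d_k(\theta,P)=\langle P,s_k(\theta,P)\rangle .$$
For strictly positive $P$, the minimizer is unique and the score is continuous in $P$. For every $P$, the first-order optimality condition reads
$$\big\langle Q,e^{\ell_ks_k(\theta,P)}\big\rangle\le1\qquad\text{for all }Q\in\mathcal P^{(k)}_\theta. \tag{3.1}$$

For $a\in[0,\infty)^{\mathcal Z}$ with rows $a_\theta$, let
$$D_k(a)=\sum_\theta|a_\theta|\,d_k(\theta,a_\theta/|a_\theta|),$$
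where zero rows are omitted. This function is continuous, convex and homogeneous of degree one, and hence subadditive.

Let $\mathcal N$ be the set of stationary distributions of $Z_t$ under the fixed kernels of $\mathcal H_0$. Equivalently, $\mathcal N$ consists of the distributions $\nu$ on $\mathcal Z$ whose rows lie in the cones generated by the sets $\mathcal P^{(0)}_\theta$ and which are *balanced*, that is, inflow equals outflow at each state. The set $\mathcal N$ is compact and convex, and its elements are strictly positive. The kernel of $\nu$ is $P^\nu_\theta=\nu_\theta/|\nu_\theta|$.

From now on, $j$ ranges over $1,\dots,m$. Define
$$I_j=\min_{\mathcal N}D_j,\qquad I=\min_jI_j>0,\qquad n=L/I,\qquad \mathcal M_j=\{\nu\in\mathcal N:D_j(\nu)=I\}.$$
The set $\mathcal M_j$ is convex and possibly empty. It describes the kernels that are least favorable for excluding $\mathcal H_j$.

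Choose a minimizer $\nu^j$ of $D_j$ on $\mathcal N$, and let $\sigma_j(\theta,\cdot)=s_j(\theta,P^{\nu^j}_\theta)$ be its score. The Poisson equation of an irreducible chain provides a function $h_j$ on $\Omega_\Theta$ such that the *centered score*
$$g_j(\theta,x)=I_j-\sigma_j(\theta,x)-h_j(\xi(\theta,x))+h_j(\theta)$$
has mean zero under $P^{\nu^j}_\theta$ for each $\theta$. With a single state, $g_j=I_j-\sigma_j$. Finally, for $P\in\mathcal P^{(0)}_\theta$, let
$$\Delta_j(\theta,P)=s_j(\theta,P)+h_j(\xi(\theta,\cdot))-h_j(\theta)-I,\qquad e_j(\theta,P)=\langle P,\Delta_j(\theta,P)\rangle .$$
The convex function $e_j(\theta,\cdot)$ measures the excess information against $\mathcal H_j$.

**Definition 2.** An element $\nu\in\mathcal N$ is a *component* of $\nu'\in\mathcal N$ if $\nu'=\kappa\nu+(1-\kappa)\tilde\nu$ for some $\tilde\nu\in\mathcal N$ and $\kappa\in(0,1)$.

**Lemma 1.** *For all $P\in\mathcal P^{(0)}_\theta$, $a\ge0$ and $\nu\in\mathcal N$,*
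$$0\le-\langle P,g_j(\theta,\cdot)\rangle\le e_j(\theta,P),\qquad\|\Delta_j(\theta,P)+g_j(\theta,\cdot)\|^2\le Ce_j(\theta,P),\tag{3.2}$$
$$D_j(a)\ge\langle a,\sigma_j\rangle,\qquad D_j(\nu)-I=\sum_\theta|\nu_\theta|\,e_j(\theta,P^\nu_\theta).\tag{3.3}$$
*Every element of $\mathcal M_j$ has score $\sigma_j$. If $\nu$ is a component of an element of $\mathcal M_j$, then $\langle P^\nu_\theta,g_j(\theta,\cdot)\rangle=0$ for all $\theta$.*

See Appendix A for a proof. In particular, if $\mathcal M_j\neq\emptyset$, then $g_j$ does not depend on the choice of $\nu^j$.

## 4 Reduction to First Passage Times

Consider the statistics
$$T^k_t=\sum_{i=1}^rD_k\big(N^{(i)}_t\big),\qquad S^j_t=\sum_{i=1}^ts_j(\Theta_{i-1},P_i)(X_i).$$
The first is a blockwise generalized log-likelihood ratio. The second is available to a statistician who knows the adversary's choices. Let $\tau^T(y)$ and $\tau^S(y)$ be the first times at which $\min_{j\geq1}T^j_t\ge y$ and $\min_{j\geq 1}S^j_t\ge y$, respectively.

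**Lemma 2.** *For every choice of $r$ blocks:*

1. *There is an $r$-block test with error probabilities at most $\alpha_k/2$ and $\tau\le\tau^T(L+C\ln L)\wedge CL$.*
2. *Every feasible test based on these blocks satisfies $E\tau\ge E[\tau^T(L-C\ln L)\wedge2n]-o(1)$ under every law in $\mathcal P_0$.*

**Lemma 3.**

1. *It holds that $\gamma_*(L)\le\sup_{\mathbb P\in\mathcal P_0}E_{\mathbb P}[\tau^S(L+C)]$.*
2. *Every feasible test satisfies $E\tau\ge E[\tau^S(L-C\ln L)\wedge2n]-o(1)$ against every, possibly randomized, adversary under $\mathcal H_0$. If the adversary uses a fixed kernel, feasibility for fixed kernels suffices.*

The lemmas are proven in Appendices B and C.

## 5 Minimax Run Lengths

The second-order terms are the values of a game in which the adversary decides how fast each transition accumulates Gaussian noise.

**Definition 3.** A *control* is a pair $(A,G)$ of continuous adapted processes $[0,1]\to\mathbb R^{\mathcal Z}$ on some filtered probability space, both starting at zero, such that

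- $(A(t)-A(u))/(t-u)\in\mathcal N$ whenever $u<t$, and
- $G$ is a martingale with quadratic covariation $\operatorname{diag}A(t)$.

Given a control, let $Y_j=\langle G(1),g_j\rangle$ and
$$\mathcal J_*=\{j:A'(t)\in\mathcal M_j\text{ for almost all }t\},$$
$$\mathcal J_1=\Big\{j:A(1)\in\mathcal M_j\ \text{ and }\ \max_{t\le1}\min_{k\ge1}D_k(A(t))\le I\Big\}.$$
With $\max\emptyset=-\infty$, define
$$c_*=\sup E\max_{j\in\mathcal J_*}Y_j,\qquad c_1=\sup E\max_{j\in\mathcal J_1}Y_j,$$
where the suprema are over all controls. Let $c_{\rm fix}$ be either supremum restricted to $A(t)=t\nu$ with deterministic $\nu$. Since $\mathcal J_*\subset\mathcal J_1$, it holds that $0\le c_{\rm fix}\le c_*\le c_1<\infty$.

The following theorems hold under the assumptions of Section 2.

**Theorem 1.** *For each $\bullet\in\{{\rm fix},*,1\}$ and $n=L/I$,*
$$\gamma_\bullet(L)=n+\frac{c_\bullet}{I}\sqrt n+o(\sqrt n).$$

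The next theorem refers to the following *weighted test* with parameter $\beta\in(0,1]$. Start with $\hat S^j_0=0$. At time $t$, in state $\theta=\Theta_{t-1}$, compute
$$w_{j,t}\propto e^{-\beta(\hat S^j_{t-1}+h_j(\theta))},\qquad \hat P_t\in\operatorname*{arg\,min}_{P\in\mathcal P^{(0)}_\theta}\sum_jw_{j,t}\,e_j(\theta,P),\tag{5.1}$$
where the weights sum to one. Then set
$$\hat S^j_t=\hat S^j_{t-1}+s_j(\theta,\hat P_t)(X_t).$$
Accept $\mathcal H_0$ as soon as $\hat S^j_t\ge L+(\ln2)/\ell_j$ for all $j$. If the count-based test of Lemma 2 stops earlier, adopt its decision.

**Theorem 2.**

1. *If there are $j,k\geq1$ with $g_j\ne g_k$ and $\mathcal M_j\cap\mathcal M_k\ne\emptyset$, then $c_*\ge c_{\rm fix}>0$. Otherwise, $\gamma_*(L)=n+O(1)$, and for every sufficiently small fixed $\beta$ the weighted test is feasible and has worst-case expected run length $n+O(1)$.*
2. *It holds that $c_1>0$ if and only if there are $j,k\geq1$ with $g_j\ne g_k$ such that an element of $\mathcal M_j$ and an element of $\mathcal M_k$ have a common component.*

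**Theorem 3.** *Suppose that $c_*=0<c_1$. For every fixed $r\ge1$ and all large $L$,*
$$C^{-1}L^{2^{-r}}\le\gamma_r(L)-\gamma_*(L)\le C\,L^{2^{-r}}\sqrt{\ln L}.$$

Proofs are given in Appendices D, E and F.

## 6 Discussion

### 6.1 Why the order matters

To delay the acceptance of $\mathcal H_0$, the adversary would like to wait until the noise favors one alternative, and then imitate that alternative. Waiting requires a distribution that is not least favorable. A test that sees the order turns this deviation into evidence, which it keeps. Against a count-based test, the adversary can erase the evidence by completing the counts to those of a least favorable kernel. This is why $\mathcal J_*$ requires the velocity of $A$ to lie in $\mathcal M_j$, whereas $\mathcal J_1$ requires this only of the end point.

The rule (5.1) shares a feature with the tests of [7]: it selects the most similar distribution under data-dependent weights. When $c_*=0$, a weighted Kullback–Leibler divergence with a linear correction can thus replace the integral equation at bounded cost. If also $c_1>0$, no fixed number of prespecified blocks achieves a bounded cost.

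### 6.2 Scope

Square-root terms arise only if several $I_j$ are equal. Such ties are natural. They occur in every model with $m\ge2$ once each exponent $\ell_j$ is made as large as a given first-order run length permits.

The expansions can be attained under all hypotheses at once. It suffices to run one test for each choice of $\mathcal H_0$, with $L$ increased by a constant, and to follow the first test that stops.

Infinite alphabets, vanishing probabilities and run lengths outside the hypotheses, as in the Kiefer–Weiss problem, are not covered. For $r\ge2$, the logarithmic gap in Theorem 3 remains open.

## 7 Examples

Both examples have a single state and $\ell_k=1$, so that every error probability is bounded by $\alpha=e^{-L}$.

### 7.1 A contaminated die under three hypotheses

The nominal distributions are $(\frac13,\frac13,\frac13)$, $(\frac19,\frac49,\frac49)$ and $(\frac49,\frac19,\frac49)$. With 10% Huber contamination, the uncertainty sets are
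$$\mathcal P^{(0)}=\{P\ge(0.3,0.3,0.3)\},\quad\mathcal P^{(1)}=\{P\ge(0.1,0.4,0.4)\},\quad\mathcal P^{(2)}=\{P\ge(0.4,0.1,0.4)\}.$$

Let $\sigma_j$ equal $\ln\frac32$ on letter $j$ and $\ln\frac78$ elsewhere. For $Q\in\mathcal P^{(j)}$, one has $Q(j)\le0.2$, and hence $\langle Q,e^{\sigma_j}\rangle\le1$. For $P\in\mathcal P^{(0)}$, it follows that
$$\mathrm{KL}(P\|Q)\ge\langle P,\sigma_j\rangle\ge0.3\ln\tfrac32+0.7\ln\tfrac78=I\approx0.02817 .$$
Equality holds throughout exactly when $Q(j)=0.2$ and $P=Qe^{\sigma_j}$. Thus
$$\mathcal M_1=\{(0.3,0.35,0.35)\},\qquad\mathcal M_2=\{(0.35,0.3,0.35)\}.$$
These sets are disjoint, so that $c_*=0$.

Consider a control for which $\mathcal J_1=\{J\}$ is almost surely nonempty. Half of its total contamination must fall on letter 3, and none on letter $J$. Let $\rho\le\frac12$ be the time at which it starts to contaminate letter 1 or 2. The index $J$ is known immediately after $\rho$, so optional stopping gives
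$$EY_J\le\tfrac12E|\langle G(\rho),g_1-g_2\rangle|.$$
Up to time $\rho$, the velocity is $\nu=(0.3,0.3,0.4)$, and $\langle G,g_1-g_2\rangle$ is a Brownian motion with variance rate $0.6\ln^2\frac{12}7$. The bound is therefore largest for $\rho=\frac12$.

It is attained by using $\nu$ until time $\frac12$, choosing the $J$ with the larger $\langle G(\frac12),g_J\rangle$, and then contaminating letter $3-J$. Along this path, $D_J(A(t))\le I$ by convexity, because $\frac12D_J(\nu)\le0.15\ln\frac98<I$. Hence
$$c_1=\ln\tfrac{12}7\,\sqrt{0.3/(2\pi)},$$
and, with $1/I\approx35.50$ and $c_1I^{-3/2}\approx24.91$,
$$\gamma_*=\frac LI+O(1),\qquad\gamma_1=\frac LI+\big(c_1I^{-3/2}+o(1)\big)\sqrt L,\qquad\gamma_r=\frac LI+L^{2^{-r}+o(1)}.$$

### 7.2 An uncertain covariate distribution

This example shows that $c_*/c_{\rm fix}$ can be arbitrarily large. It uses threshold functions, a standard example separating classical from sequential complexities [19].

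Let $m=2^p$ and $X=(u,y)$, with $u\in\{1,\dots,m-1\}$ and $y=\pm1$. Under every hypothesis, the law $\lambda$ of $u$ is arbitrary subject to $\lambda\ge1/(2m)$. Under $\mathcal H_0$, the sign $y$ is fair given $u$. Under $\mathcal H_j$, its conditional mean is $f_j(u)/2$, where $f_j(u)=1$ for $u<j$ and $f_j(u)=-1$ otherwise. Then $\mathcal M_j=\mathcal N$ and $g_j=b\,yf_j(u)$, with $b=\frac12\ln3$.

For fixed $\lambda$, the variables $Y_j$ are distributed as $b\,(2B(\lambda\{u<j\})-B(1))$, with $B$ a Brownian motion. Hence $0<c_{\rm fix}\le2b\sqrt{2/\pi}$.

A control can instead perform a binary search in $p$ stages of length $1/p$. In each stage, it puts mass at least $\frac12$ on the covariate $u$ that halves the remaining indices. It keeps those $j$ for which $f_j(u)$ has the sign of the increment of $G_{(u,1)}-G_{(u,-1)}$. All other increments contribute zero on average, so that $c_*\ge b\sqrt{p/\pi}$. Consequently,
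$$c_*/c_{\rm fix}\ge\sqrt{(\log_2m)/8}.$$
Since all $\mathcal M_j$ coincide here, $c_*$ is a $G$-normal expectation in the sense of Peng [16].

## Appendix A: Proof of Lemma 1

Let $P\in\mathcal P^{(0)}_\theta$, let $P'$ be any distribution, and put $u=\ell_j(s_j(\theta,P')-s_j(\theta,P))$ on the support of $P'$. Inequality (3.1) with $Q=Q_j(\theta,P')$ gives $\langle P',e^{-u}\rangle\le1$. Hence
$$\ell_j\big(d_j(\theta,P')-\langle P',s_j(\theta,P)\rangle\big)=\langle P',u\rangle\ge\langle P',u+e^{-u}-1\rangle\ge0.\tag{A.1}$$
If $P'\in\mathcal P^{(0)}_\theta$, then $u$ is bounded and $P'$ is bounded below, so the left side is at least $\|u\|^2/C$. Summing (A.1) over the states gives the first part of (3.3). The second part holds because the terms in $h_j$ cancel for balanced $\nu$.

For $\nu\in\mathcal N$, let $\sigma^\varepsilon$ be the score of $(1-\varepsilon)\nu^j+\varepsilon\nu$. By minimality and (A.1),
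$$I_j\le(1-\varepsilon)\langle\nu^j,\sigma^\varepsilon\rangle+\varepsilon\langle\nu,\sigma^\varepsilon\rangle\le(1-\varepsilon)I_j+\varepsilon\langle\nu,\sigma^\varepsilon\rangle .\tag{A.2}$$
Letting $\varepsilon\to0$ yields $\langle\nu,g_j\rangle=I_j-\langle\nu,\sigma_j\rangle\le0$. Apply this to the kernel that equals $P$ in state $\theta$ and $P^{\nu^j}$ elsewhere. It follows that $\langle P,g_j(\theta,\cdot)\rangle\le0$. Therefore
$$e_j(\theta,P)=\big[d_j(\theta,P)-\langle P,\sigma_j(\theta,\cdot)\rangle\big]+\big[-\langle P,g_j(\theta,\cdot)\rangle\big]+\big[I_j-I\big]$$
is a sum of three nonnegative terms. Since $\Delta_j+g_j=s_j-\sigma_j+I_j-I$, this proves (3.2).

For an element of $\mathcal M_j$, all three terms vanish in every state, by (3.3). Its score is thus $\sigma_j$, and its inner product with $g_j$ is zero. Since $\langle\cdot,g_j\rangle\le0$ on $\mathcal N$, each of its components $\nu$ also satisfies $\langle\nu,g_j\rangle=0$. Every state contributes a nonpositive term to this sum, so each contribution is zero. ∎

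## Appendix B: Proof of Lemma 2

Fix a possible value of the block counts at a time $t$, and let $\mathcal C$ be the set of strings with these counts. In each block, multiply the factors $e^{\ell_ks_k}$ that belong to the normalized rows of the prescribed counts, using the factor one for zero rows. By (3.1), the product has expectation at most one under $\mathcal P_k$. On $\mathcal C$, it equals $e^{\ell_kT^k_t}$. A union bound over the counts gives
$$\mathbb P\Big(\max_{t\le u}T^k_t\ge y\Big)\le(u+1)^{r|\mathcal Z|}e^{-\ell_ky},\qquad\mathbb P\in\mathcal P_k.\tag{B.1}$$

**Part 1.** Stop when at most one of $T^0_t,\dots,T^m_t$ is below $L+C\ln L$, and decide for the smallest.

If a balanced distribution $a$ satisfies $D_k(a)=0$, then its nonzero rows are strictly positive. By connectivity, all its rows are nonzero. The disjointness assumption then excludes $D_{k'}(a)=0$ for $k'\neq k$. Since $N_t$ is balanced up to one unit, compactness shows that the second smallest of the $D_k(N_t)$ is at least $\kappa t$ for some $\kappa>0$ and all large $t$.

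As $T^k_t\ge D_k(N_t)$, the test stops by time $2L/\kappa$. An error under $\mathcal H_k$ requires $T^k$ to reach the threshold. By (B.1), this has probability at most $\alpha_k/2$.

**Part 2.** The last-exit property of Eulerian trails [20] is used. It states that if, at each vertex of a directed trail, the exits other than the last are permuted, then following the exits in their new order again uses every edge exactly once.

A block with counts $a$ can thus be rearranged, without changing its end state, in at least $\prod_\theta|a_\theta|^{-1}\binom{|a_\theta|}{a_\theta}$ ways. Here the product runs over the nonzero rows and the coefficients are multinomial. Let $\mathbb Q_k\in\mathcal P_k$ use the kernel $Q_k(\theta,a_\theta/|a_\theta|)$ in this block, and likewise in the others. The usual entropy bound for multinomial coefficients yields
$$\mathbb Q_k(\mathcal C)\ge(t+1)^{-2r|\mathcal Z|}e^{-\ell_kT^k_t}.$$

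Conditionally on $\mathcal C$, every $\mathbb Q_k$ is uniform. On each string in $\mathcal C$, the test stops by time $t$ with probability at least $\psi_t$, which is constant on $\mathcal C$. Any decision is wrong under $\mathcal H_0$ or under $\mathcal H_j$. Hence, for every $j$,
$$\psi_t\le\frac{\alpha_0}{\mathbb Q_0(\mathcal C)}+\frac{\alpha_j}{\mathbb Q_j(\mathcal C)}\le(t+1)^{2r|\mathcal Z|}\Big(e^{-\ell_0(L-T^0_t)}+e^{-\ell_j(L-T^j_t)}\Big).$$
By (B.1), under $\mathcal P_0$ one has $T^0_t\le L/2$ for all $t\le2n$, except with exponentially small probability. In that case, $\psi_t\le n^{-3}$ for all $t<\tau^T(L-C\ln L)\wedge2n$. The test therefore stops before this time with probability $O(n^{-2})$. ∎

## Appendix C: Proof of Lemma 3

**Part 1.** Restrict attention to tests that stop by the deterministic horizon $CL$ of Lemma 2. Represent a test by its probabilities of stopping after each string with each decision. The feasible tests form a nonempty compact convex set. So do the laws in $\mathcal P_0$ up to the horizon, and $E\tau$ is bilinear. By the minimax theorem, it suffices to find a feasible test for each given $\mathbb P\in\mathcal P_0$.

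Use the count-based test of Lemma 2, but accept $\mathcal H_0$ at time $\tau^S(L+C)$ if that comes first. By (3.1), $e^{\ell_jS^j_t}$ is a nonnegative supermartingale under every law in $\mathcal P_j$. By Ville's inequality, the modification adds at most $\alpha_j/2$ to the error probability under $\mathcal H_j$. It adds nothing under $\mathcal H_0$.

**Part 2.** On the space that includes all randomizations, define $d\mathbb Q_j=e^{-\ell_jS^j_{2n}}d\mathbb P$. Under $\mathbb Q_j$, the conditional distribution of $X_t$ is $Q_j(\Theta_{t-1},P_t)$ for $t\le2n$. Up to that time, the data thus follow a law in $\mathcal P_j$, which has a fixed kernel if $\mathbb P$ does. Consequently,
$$\mathbb P\big(\tau\le2n,\ \mathcal H_0\text{ is accepted},\ S^j_\tau<L-C\ln L\big)\le e^{\ell_j(L-C\ln L)}\alpha_j\le n^{-2}.$$
Summing over $j$ and adding $\alpha_0$ shows that $\tau<\tau^S(L-C\ln L)\wedge2n$ has probability $O(n^{-2})$. ∎

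## Appendix D: Proof of Theorem 1

### D.1 Auxiliary estimates

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-2})$. Such complements change expectations of variables of size $O(n)$ by $o(1)$.

Let $\mu_t$ be the conditional distribution of $Z_t$ under a given adversary for $\mathcal H_0$, and let $\omega_t$ be independent fair signs. Define
$$\Gamma_t=\sum_{i\le t}(\mathbf 1_{Z_i}-\mu_i+\omega_i\mu_i),\qquad U^j_t=\sum_{i\le t}\big(g_j(Z_i)-\langle\mu_i,g_j\rangle\big),$$
$$R^j_t=\sum_{i\le t}e_j(\Theta_{i-1},P_i),\qquad W^j_t=R^j_t-\sum_{i\le t}\Delta_j(\Theta_{i-1},P_i)(X_i).$$
The processes $\Gamma$, $U^j$ and $W^j$ are martingales with bounded increments. The signs make the conditional covariance of the $t$th increment of $\Gamma$ equal to $\operatorname{diag}\mu_t$. By telescoping and Lemma 1,
$$S^j_t=It+R^j_t-W^j_t+O(1),\qquad R^j_t\geq0,\tag{D.1}$$
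$$D_j(N_t-N_u)\ge I(t-u)-(U^j_t-U^j_u)-C.\tag{D.2}$$
If $\tau$ is $\tau^S$ or $\tau^T$ at a level $L+O(\ln L)$, Azuma's inequality therefore gives
$$\mathbb P(\tau>n+y\sqrt n)\le C\exp\Big(-\frac{y^2}{C(1+y/\sqrt n)}\Big),\qquad y\ge1.\tag{D.3}$$

Suppose that the kernel of $\nu\in\mathcal N$ is used for $u$ consecutive steps. By the Poisson equation, the counts differ from $u\nu$ by a bounded term and a martingale with bounded increments, uniformly in $\nu$. Hence, w.h.p. and simultaneously for all such stretches before time $2n$,
$$\text{counts}=u\nu+O(\sqrt u\ln n).\tag{D.4}$$

Finally, if $\nu\in\mathcal M_j$, $|a|=u$ and $a=u\nu+O(\sqrt u\ln n)$, then
$$D_j(a)\le\langle a,\sigma_j\rangle+O(\ln^2n).\tag{D.5}$$
Indeed, using $Q_j(\theta,P^\nu_\theta)$ in the definition of $D_j(a)$ bounds the difference by $\ell_j^{-1}\sum_\theta|a_\theta|\,\mathrm{KL}(a_\theta/|a_\theta|\,\|\,P^\nu_\theta)$. This is always $O(u)$. Once $u$ exceeds a large multiple of $\ln^2n$, the bound $\mathrm{KL}\le\chi^2$ shows that it is $O(\ln^2n)$.

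### D.2 Upper bounds

Take any sequence of laws in $\mathcal P_0$, let $\tau$ be as in (D.3) with $r=1$, and put $\bar\tau=(\tau-n)/\sqrt n$. By the first parts of Lemmas 2 and 3, it suffices to bound $\limsup E\bar\tau$.

On $[0,2]$, the processes
$$\frac1n\sum_{i\le nt}\mu_i,\quad\frac{N_{nt}}n,\quad\frac{R^j_{nt}}n,\quad\frac{\Gamma_{nt}}{\sqrt n},\quad\frac{U^j_{nt}}{\sqrt n},\quad\frac{W^j_{nt}}{\sqrt n}$$
are tight with continuous limits, by boundedness of the increments and fourth-moment estimates. Pass to a subsequence and use Skorokhod's representation, carrying $\bar\tau$ along. The processes then converge uniformly, almost surely, to limits $A,A,\bar R^j,G,\bar U^j,\bar W^j$.

The increments of $A$ are balanced and have rows in the required cones. The martingale properties of $G$ and $GG^\top-\operatorname{diag}A$ pass to the limit by uniform integrability. Hence $(A,G)$, restricted to $[0,1]$, is a control.

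By (3.2), the increments of the martingale $W^j-\langle\Gamma,g_j\rangle$ have conditional variance at most $Ce_j$. Stopping it before $R^j$ exceeds $\eta n$ gives
$$\mathbb P\big(|W^j_n-\langle\Gamma_n,g_j\rangle|>y\sqrt n,\ R^j_n<\eta n\big)\le C\eta/y^2 .$$
It follows that $\bar W^j(1)=Y_j$ almost surely on $\{\bar R^j(1)=0\}$. On this event, convexity of $e_j$ and (3.3) also give $D_j(A(t)-A(u))\le I(t-u)$ for $u<t\le1$, so that $j\in\mathcal J_*$.

The same stopping argument applies to $U^j-\langle\Gamma,g_j\rangle$, with $-\sum_i\langle\mu_i,g_j\rangle$ in place of $R^j$. It shows that $\bar U^j(1)=Y_j$ almost surely on $\{\langle A(1),g_j\rangle=0\}$, and in particular on $\{A(1)\in\mathcal M_j\}$.

Now fix an outcome.

*Case $\tau=\tau^S$.* Choose a real $y$ with $Iy>\max_{\mathcal J_*}Y_j$, and evaluate (D.1) at time $n+y\sqrt n$. If $\bar R^j(1)>0$, then $S^j$ exceeds the threshold by order $n$. Otherwise, it exceeds it by at least $(Iy-Y_j+o(1))\sqrt n$. Thus $\limsup I\bar\tau\le\max_{\mathcal J_*}Y_j$.

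*Case $\tau=\tau^T$.* If $\min_{k\ge1}D_k(A(t))>I$ for some $t\le1$, then by continuity this holds for some $t<1$, and $\bar\tau\to-\infty$. Otherwise, choose $y$ with $Iy>\max_{\mathcal J_1}Y_j$ and consider time $n+y\sqrt n$. For $j\notin\mathcal J_1$, one has $T^j/n\to D_j(A(1))>I$. For $j\in\mathcal J_1$, the threshold is exceeded by (D.2). Thus $\limsup I\bar\tau\le\max_{\mathcal J_1}Y_j$.

By (D.3), the positive parts of $\bar\tau$ are uniformly integrable. Fatou's lemma now proves the upper bounds for $\gamma_*$ and $\gamma_1$. For $\gamma_{\rm fix}$, use the count-based test and a subsequence along which the kernels converge. Then $A(t)=t\nu$ is deterministic.

### D.3 Lower bounds

Let $\mathcal J$ be $\mathcal J_*$ or $\mathcal J_1$, and take a control for which $\mathcal J\ne\emptyset$ almost surely. Fix $\delta\in(0,1)$ and a large integer $q$.

*Discretization.* Since $A'$ is bounded below, Lévy's characterization gives $G=\int\sqrt{A'}\,dB$, coordinatewise, for a standard Brownian motion $B$. Extend $B$ independently beyond time one. For $i=1,\dots,q$, set
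$$\nu_i=q\Big(A\big(\tfrac iq\big)-A\big(\tfrac{i-1}q\big)\Big),\qquad\zeta_i=\sqrt{q\nu_i}\,\Big(B\big(\tfrac{i+1}q\big)-B\big(\tfrac iq\big)\Big).$$
Given $\nu_1,\zeta_1,\dots,\zeta_{i-1},\nu_i$, the vector $\zeta_i$ is centered Gaussian with covariance $\operatorname{diag}\nu_i$. By the Itô isometry and Lebesgue's differentiation theorem,
$$q^{-1/2}\sum_i\zeta_i\to G(1)\quad\text{in mean square as }q\to\infty.\tag{D.6}$$
Moreover, $\bar\nu=q^{-1}\sum_i\nu_i$ equals $A(1)$ exactly.

Put $\mathcal J'=\{j:\nu_i\in\mathcal M_j\text{ for all }i\}$ if $\mathcal J=\mathcal J_*$, and $\mathcal J'=\{j:\bar\nu\in\mathcal M_j\}$ if $\mathcal J=\mathcal J_1$. In both cases, $\mathcal J'\supset\mathcal J$.

*The adversary.* There are $q$ stages of length $u=\lfloor(1-\delta)n/q\rfloor$. The adversary first draws $\nu_1$, and uses the kernel of $\nu_i$ in stage $i$. Let $\hat\zeta_i$ be the increment of $\Gamma/\sqrt u$ during that stage.

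By (D.4) and the martingale central limit theorem, the conditional law of $\hat\zeta_i$ approaches the centered Gaussian law with covariance $\operatorname{diag}\nu_i$. By compactness and bounded second moments, this holds in the Wasserstein-1 distance, uniformly in $\nu_i$ and the initial state. Optimal couplings can be chosen measurably in their marginals [21, Corollary 5.22].

After stage $i$, the adversary draws $\zeta_i$ given $\hat\zeta_i$ from such a coupling. It then draws $\nu_{i+1}$ from its conditional law given $\nu_1,\zeta_1,\dots,\nu_i,\zeta_i$. This reproduces the joint law of $(\nu_i,\zeta_i)_{i\le q}$, with $E\|\hat\zeta_i-\zeta_i\|\to0$. After the last stage, the kernel of $\bar\nu$ is used forever.

*The passage time.* For $j\in\mathcal J'$, every kernel used belongs to a component of $\bar\nu\in\mathcal M_j$. By Lemma 1, $\langle\mu_t,g_j\rangle=0$ for all $t$, and so
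$$\langle N_t,\sigma_j\rangle=It-\langle\Gamma_t,g_j\rangle+O(1).$$
If $\mathcal J=\mathcal J_*$, the left side equals $S^j_t$.

If $\mathcal J=\mathcal J_1$, two bounds hold w.h.p. First, $\min_{k\ge1}T^k_t\le(1-\delta/2)L$ for $t\le qu$, provided that $q$ is large in terms of $\delta$. This follows from (D.4), the constraint in $\mathcal J_1$ at the times $i/q$, and uniform continuity of the $D_k$ on bounded sets. Second, $T^j_t\le\langle N_t,\sigma_j\rangle+O(\ln^2n)$ for $qu\le t\le2n$, by (D.4) and (D.5).

Let $\tau'$ be the truncated passage time in the second part of Lemma 3 or Lemma 2, respectively. By (D.3), the truncation is inactive w.h.p. In both cases, it follows that w.h.p.
$$I\tau'\ge L+\max_{j\in\mathcal J'}\langle\Gamma_{\tau'},g_j\rangle-O(\ln^2n).$$
Together with Azuma's inequality and (D.3), this gives $|\tau'-n|=O(\sqrt n\ln n)$ w.h.p. Doob's inequality then yields $E\|\Gamma_{\tau'}-\Gamma_n\|=o(\sqrt n)$. Also, $E\|\Gamma_n-\Gamma_{qu}\|\le C\sqrt{\delta n+q}$. Therefore
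$$\liminf_{L\to\infty}\frac{I(E\tau'-n)}{\sqrt n}\ge\sqrt{1-\delta}\;E\max_{j\in\mathcal J'}\Big\langle q^{-1/2}\sum_i\zeta_i,\,g_j\Big\rangle-C\sqrt\delta .$$
Let $q\to\infty$ using (D.6), let $\delta\to0$, and take the supremum over controls. This proves the lower bounds for $\gamma_*$ and $\gamma_1$. For $A(t)=t\nu$, the adversary uses a fixed kernel, which proves the bound for $\gamma_{\rm fix}$. ∎

## Appendix E: Proof of Theorem 2

**Part 1.** If $\nu\in\mathcal M_j\cap\mathcal M_k$ and $g_j\ne g_k$, the control $A(t)=t\nu$ makes $Y_j-Y_k$ a nondegenerate centered Gaussian variable. Hence $c_{\rm fix}>0$.

Now suppose that no such pair exists. For the lower bound, use the kernel of an element of some $\mathcal M_j$, and assume $E\tau<\infty$. Optional stopping and the data processing inequality give
$$I\,E\tau+C\ge ES^j_\tau\ge(1-\alpha_0)L-(\ln2)/\ell_j ,$$
so that $\gamma_*\ge n-C$.

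The weighted test is feasible by (3.1) and Ville's inequality, as in Appendix C. Its run length $\tau$ is bounded. Fix a law in $\mathcal P_0$, continue the recursion (5.1) beyond $\tau$, and let
$$\Phi_t=-\frac1\beta\ln\sum_je^{-\beta(\hat S^j_t+h_j(\Theta_t))},\qquad\bar e_t=\sum_jw_{j,t}\,e_j(\Theta_{t-1},\hat P_t).$$
The variables $\Delta_{j,t}=\Delta_j(\Theta_{t-1},\hat P_t)(X_t)$ are bounded. A Taylor expansion therefore gives
$$\Phi_t-\Phi_{t-1}\ge I+\sum_jw_{j,t}\Delta_{j,t}-C\beta\sum_{j<k}w_{j,t}w_{k,t}(\Delta_{j,t}-\Delta_{k,t})^2.\tag{E.1}$$
The argument of (A.2), applied to the minimization in (5.1), shows that
$$\sum_jw_{j,t}\langle P,\Delta_j(\Theta_{t-1},\hat P_t)\rangle\ge\bar e_t\qquad\text{for every }P\in\mathcal P^{(0)}_{\Theta_{t-1}}.$$
The first sum in (E.1) thus has conditional mean at least $\bar e_t$.

Consider a term of the second sum. If $g_j=g_k$, it is at most $C\bar e_t$, by (3.2).

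Otherwise, $\mathcal M_j\cap\mathcal M_k=\emptyset$. By (3.3) and compactness, there is then a state $\theta$ in which $e_j+e_k\ge1/C$ on all of $\mathcal P^{(0)}_\theta$. Hence $w_{j,t}w_{k,t}\le C\bar e_t$ whenever $\Theta_{t-1}=\theta$. From any history, $\theta$ is visited within $|\Omega_\Theta|$ steps with probability at least $1/C$, and meanwhile the weights change by bounded factors. It follows that
$$w_{j,t}w_{k,t}\le C\,E\big[\bar e_t+\dots+\bar e_{t+|\Omega_\Theta|}\,\big|\,X_1,\dots,X_{t-1}\big].$$

Summing (E.1) up to $\tau$ now gives
$$E\Phi_\tau-\Phi_0\ge I\,E\tau+(1-C\beta)\,E\sum_{t\le\tau}\bar e_t-C,$$
with $C$ independent of $\beta$. Since $\Phi_\tau\le\min_j\hat S^j_\tau+C\le L+C$, it follows that $E\tau\le n+O(1)$ for $\beta\le1/C$.

**Part 2.** Let $\nu$ be a common component of $\nu^j\in\mathcal M_j$ and $\nu^k\in\mathcal M_k$, where $g_j\ne g_k$. By convexity, the coefficient in Definition 2 can be decreased. Hence there are $\kappa\in(0,1)$ and $\tilde\nu^j,\tilde\nu^k\in\mathcal N$ with
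$$\nu^i=\kappa\nu+(1-\kappa)\tilde\nu^i,\qquad\kappa D_i(\nu)\le I,\qquad i\in\{j,k\}.\tag{E.2}$$
Use the velocity $\nu$ until time $\kappa$. Then choose the $J\in\{j,k\}$ with the larger $\langle G(\kappa),g_J\rangle$, and continue with $\tilde\nu^J$. By convexity, $D_J(A(t))\le I$ throughout, so that $J\in\mathcal J_1$. Therefore
$$c_1\ge EY_J=\sqrt{\kappa\langle\nu,(g_j-g_k)^2\rangle/(2\pi)}>0.$$

Conversely, suppose that no such pair exists. Take a control with $\mathcal J_1\ne\emptyset$ almost surely, and let $J$ maximize $Y_j$ over $\mathcal J_1$. For $0<t<1$, the vector $A(t)/t$ is a component of $A(1)\in\mathcal M_J$, and thus determines $g_J$. Hence $EY_J=E\langle G(t),g_J\rangle\le C\sqrt t$. Letting $t\to0$ gives $c_1=0$. ∎

## Appendix F: Proof of Theorem 3

By Theorem 2, $\gamma_*=n+O(1)$, and there are indices $j,k$ with $g_j\ne g_k$ that satisfy (E.2).

### F.1 Lower bound

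Let the blocks be arbitrary, and fix a small $\eta>0$. Define $a_r=\lfloor n/2\rfloor$ and $a_{i-1}=\eta\sqrt{a_i}$. Let $i\ge1$ be the smallest index with $t_i\ge a_i$, and put $u=t_{i-1}$ and $v=\lceil a_i\rceil$. Then $(u,v]$ is an initial part of block $i$, and
$$u\le\eta\sqrt v,\qquad a_1\le v\le n/2.$$
For fixed $\eta$, the number $a_1$ is of order $n^{2^{1-r}}$.

The adversary uses the kernel of $\nu$ from (E.2) until time $u+\kappa(v-u)$. It then chooses the $J\in\{j,k\}$ for which the sum of the $g_J(Z_t)$ so far is larger. It uses $\tilde\nu^J$ until time $v$, and $\nu^J$ afterwards.

By Lemma 1, both sums are martingales before the choice, and the chosen sum is a martingale after it. The martingale central limit theorem gives
$$E\sum_{t\le v}g_J(Z_t)\ge\sqrt v/C.$$

The blocks before time $u$ contribute at most $Cu$ to $T^J$. By (D.4) and (E.2), w.h.p. one has $T^J_t\le L/2+o(n)$ for all $t\le v$. At times $t\ge v$, each block after $u$ has counts proportional to $\nu^J$, up to the error in (D.4). Thus (D.5) shows that w.h.p.
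$$T^J_t\le It-\sum_{t'\le t}g_J(Z_{t'})+Cu+O(\ln^2n),\qquad v\le t\le2n.$$

Let $\tau'=\tau^T(L-C\ln L)\wedge2n$. It lies strictly between $v$ and $2n$ w.h.p. Evaluating the last bound at $\tau'$ and applying optional stopping at $\tau'\vee v$ gives
$$I\,E\tau'\ge L+(C^{-1}-C\eta)\sqrt v-O(\ln^2n).$$
Choose $\eta$ small and apply Lemma 2.

### F.2 Upper bound

For $r=1$, the bound follows from Theorem 1. For $r\ge2$, use the test of Lemma 2 with
$$t_i=\big\lceil\Lambda\,n^{2^{i-r}}\ln n\big\rceil,\qquad i=1,\dots,r-1,$$
where $\Lambda$ is large. In the analysis, write $t_r=2n$. Then, for $1\le i<r$,
$$t_{i-1}=o(t_i),\qquad\sqrt{t_{i+1}\ln n}\le Ct_i/\sqrt\Lambda.\tag{F.1}$$

Fix any law in $\mathcal P_0$. By Azuma's inequality, w.h.p. the increments of all $U^j$ and of $N_t-\sum_{i\le t}\mu_i$ over any interval of length $u$ in $[0,2n]$ are at most $C\sqrt{u\ln n}$. Call this event $\mathcal G$.

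On $\mathcal G$, the normalized counts of each of the first $r-1$ blocks are within $o(1)$ of $\mathcal N$. Since $c_*=0$, Theorem 2 and compactness provide a $\kappa>0$ with the following property. In each of these blocks, all $j$ for which $D_j$ is at most $I+\kappa$ times the block length have the same $g_j$.

Let $J_i$ minimize $D_j$ in block $i$. Define
$$\Xi_{t_1}=\max_jU^j_{t_1},\qquad\Xi_t=\Xi_{t_i}+U^{J_i}_t-U^{J_i}_{t_i}\quad\text{for }t_i<t\le t_{i+1}.$$
From time $t_1$ on, $\Xi$ is a martingale with bounded increments, and $E\Xi_{t_1}\le C\sqrt{t_1}$. It is claimed that, on $\mathcal G$,
$$T^j_t\ge It-\Xi_t-C\qquad\text{for all }j\text{ and }t_1\le t\le2n.\tag{F.2}$$

At $t=t_1$, this follows from (D.2). Now let $t_i<t\le t_{i+1}$. If $g_j=g_{J_i}$, then $U^j=U^{J_i}$, and (F.2) follows from its validity at $t_i$ and from (D.2).

Otherwise, block $i$ contributes an excess of at least $\kappa t_i/2$. Applying (D.2) to the other blocks gives
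$$T^j_t\ge It+\kappa t_i/2-C\sqrt{t_{i+1}\ln n}.$$
Since $|\Xi_t|\le C\sqrt{t_{i+1}\ln n}$ on $\mathcal G$, claim (F.2) follows from (F.1) for large $\Lambda$.

Let $\tau''$ be the first $t\ge t_1$ with $It-\Xi_t\ge L+C\ln L$, truncated at $2n$. On $\mathcal G$, the truncation is inactive, and by (F.2) the test stops no later than $\tau''$. Off $\mathcal G$, it stops by time $CL$. The overshoot at $\tau''$ is bounded, so optional stopping yields
$$I\,E\tau\le L+C\ln L+C\sqrt{t_1}\le L+C\,n^{2^{-r}}\sqrt{\ln n}.\qquad∎$$
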